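# Estimating Single-Population α-Rank with a Near-Optimal Budget under Well-Conditioned Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior over payoffs should make a game cheaper to rank. The largest possible saving is achieved by the Bayes-optimal adaptive policy, which plans over all future observations. We show that a polynomial-time one-step rule comes close to it. Our setting is the single-population α-rank of $n$ agents, with a Gaussian prior, Gaussian noise, bounded signal-to-noise ratio, and error measured in total variation. Whatever expected error the optimal policy reaches with $T$ samples, our rule comes within $\varepsilon$ of it with $T\cdot\mathrm{poly}(\log n,1/\varepsilon)$ samples.

In the unperturbed infinite-α regime, this holds for every prior whose payoff margins have a well-conditioned correlation matrix, which includes all independent priors. It holds for every kernel if the perturbation is a positive constant, or if α is finite and α, the population size and the prior variances are bounded. In contrast, the exact greedy information-gain and Wasserstein criteria of Rashid, Zhang and Ciosek (2021) can lose factors of order $n$ and $n/\log n$ in the unperturbed regime, even on independent priors. The main ingredient is a structural result: the sensitivities of the single-population α-rank to all of its transition rates add up to only a polylogarithm of $n$.

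## 1 Introduction

Trained agents are usually compared by letting them play each other. The outcomes are noisy, the matches are costly, and the resulting game need not be transitive. α-rank (Omidshafiei et al. 2019) scores the agents in such a game by the stationary distribution of an evolutionary Markov chain. With $n$ agents there are about $n^2$ payoffs, so the choice of which ones to sample matters.

Rashid, Zhang and Ciosek (2021) made this choice Bayesian. They place a Gaussian prior on the payoffs and sample the entry that is most informative about the α-rank. This lets the sampler use domain knowledge and skip irrelevant entries. Their theory shows vanishing regret for two other rules: one ignores the α-rank, and the other optimizes over entire query sequences. It does not cover the greedy rule, and it does not compare any rule with the best possible use of the prior.

*Can a tractable rule estimate the α-rank with nearly as few samples as the best adaptive policy for the given prior?*

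Worst-case sample bounds cannot answer this, because the optimal budget may be constant for one prior and grow with $n$ for another. We answer it positively for total variation error, under the conditions below. Our rule, αInf, slightly blurs the game and then samples the payoff with the largest *influence* on the blurred α-rank.

**Contributions:** All results concern the single-population case.

1. We bound the total sensitivity of the α-rank by $O(\log n)$ at infinite α, and by $O(\log^2 n)$ at finite α with fixed population size. These bounds hold for every game.
2. We prove that αInf matches the Bayes-optimal error up to $\varepsilon$ with a polylogarithmic factor more samples (Theorem 1). The signal-to-noise ratio must be bounded. Unperturbed infinite α needs a well-conditioned prior. Any kernel is allowed at finite α or with a positive perturbation, at a cost polynomial in the parameters of the regime.
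3. We give independent priors, at unperturbed infinite α, on which the two greedy criteria of Rashid et al. lose a nearly linear factor in $n$.

## 2 Background

**Single-Population α-Rank.** There are $n\ge3$ agents, and $M(i,j)$ is the expected payoff of $i$ against $j$. The *margin* of a challenger $j$ over an incumbent $i$ is $D_{ij}=M(j,i)-M(i,j)$. We say that $j$ beats $i$ if $D_{ij}>0$. The chain moves from $i$ to $j\neq i$ at rate $q_{ij}=\rho(D_{ij})$. There are two standard choices of $\rho$ (Rowland et al. 2019; Muller et al. 2020).

- *Finite α*, with population size $m$:
$$\rho(x)=\frac{1-e^{-\alpha x}}{1-e^{-\alpha mx}}=\Big(\sum_{l=0}^{m-1}e^{-\alpha lx}\Big)^{-1}.$$
- *Infinite α*, with perturbation $\eta\in[0,\frac12)$: $\rho(x)$ equals $1-\eta$, $\frac12$ or $\eta$ according as $x$ is positive, zero or negative.

Put $q_{ii}=0$, $d_i=\sum_jq_{ij}$ and $L=q-\mathrm{diag}(d)$. The α-rank $r=f(M)$ is the probability row vector with $rL=0$. Equivalently, it is stationary for the transition matrix $I+L/(n-1)$. We compare α-ranks by $\mathrm{TV}(r,r')=\frac12\|r-r'\|_1$.

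**Complete Chains.** For $\gamma\in(0,1]$, call the rates *$\gamma$-complete* if
$$0\le q_{ij}\le1\quad\text{and}\quad q_{ij}+q_{ji}\ge\gamma\qquad\text{for all }i\ne j.$$
Finite α gives $\gamma=1/m$, and infinite α gives $q_{ij}+q_{ji}=1$. Complete chains have a unique stationary distribution (Lemma 1), so $\eta=0$ is allowed.

**Sensitivity.** Let $Z=\int_0^\infty(e^{tL}-\mathbf 1r)\,dt$, with rows $Z_i$. Then $\partial r/\partial q_{ij}=r_i(Z_j-Z_i)$. We define
$$s_{ij}=r_iq_{ij}\|Z_i-Z_j\|_1,\qquad \Lambda=\sum_{i\ne j}s_{ij}.$$
Thus $s_{ij}$ measures the response of $r$ to a relative change in one rate. We call $\Lambda$ the *total sensitivity*.

## 3 Related Work

Rowland et al. (2019) introduced α-rank estimation from noisy payoffs. Their ResponseGraphUCB algorithm resolves every comparison in the response graph. Du et al. (2021) reduce the number of entries needed when the payoff matrix has low rank. At $\eta=0$, the α-rank is the distribution behind the Markov solution of a tournament (Laslier 1997), whose winners take quadratically many queries to find exactly (Dey 2017). These results do not compare against the optimal policy for a prior.

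Estimating a function of a Gaussian process is also known as Bayesian algorithm execution (Neiswanger, Wang and Ermon 2021), for which Cheng et al. (2024) prove asymptotic consistency results. Comparisons of myopic with optimal policies typically assume adaptive submodularity (Golovin and Krause 2011; Kandasamy et al. 2018), or tests that are independent given the target (Chen et al. 2015). We assume neither.

For general Markov chains, relative errors in the rates are amplified by a factor $O(n)$ (O'Cinneide 1993), and birth–death chains attain this order. We use the classical perturbation identity of Schweitzer (1968).

### 3.1 αIG and αWass

The αIG rule of Rashid et al. maximizes the mutual information between the next observation and $r$. Their αWass rule maximizes the expected Wasserstein distance, with cost TV, between the current and the updated belief over $r$. We keep their Gaussian model and their TV cost. Unlike their regret analysis, we score approximate rather than exact recovery, and we draw both the game and the noise from the model.

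### 3.2 Querying by Influence

The closest work in technique is that of Blanc, Lange and Tan (2021, 2022), on Boolean functions of independent uniform bits with noiseless queries. They show that querying influential bits is competitive with the best decision tree, up to a constant factor in the error. Their overhead depends on the total influence or, after smoothing, polynomially on the optimal depth. Their proofs use the inequality of O'Donnell, Saks, Schramm and Servedio (2005).

We borrow the idea of querying by smoothed influence, and Lemma 5 adapts the hybrid argument behind that inequality. The adaptation handles correlated priors and noisy repeated queries, and it gives additive error. The near-linear budget then comes from our sensitivity bounds for α-rank.

## 4 Method

The method adds a little noise of its own to the game and keeps a belief about the blurred payoffs. Given these payoffs, the expected accuracy of any estimate is a smooth function, even at infinite α. Its derivatives tell us what to sample.

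**Payoffs and Observations.** The prior is $M\sim\mathcal N(\mu,K)$, where $K$ may be singular. Querying an entry $a$ returns $M(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $b^2=\max_aK(a,a)$, and let $\kappa=b^2/\sigma^2$ be the signal-to-noise ratio.

Write $M=\mu+K^{1/2}Y$ with $Y$ standard Gaussian, and let $g_a$ be column $a$ of $K^{1/2}/\sigma$. After centering and scaling, a query returns $y=\langle g_a,Y\rangle+\xi$, where $\xi\sim\mathcal N(0,1)$ and $\|g_a\|^2\le\kappa$. We abbreviate $\bar f(Y)=f(\mu+K^{1/2}Y)$.

**The Blurred Game.** Fix an angle $\theta\in(0,1]$. We draw a standard Gaussian vector $W$ once and set
$$X=\cos\theta\,Y+\sin\theta\,W.$$
With a fresh $\xi'\sim\mathcal N(0,1)$, each real observation $y$ is replaced by
$$\tilde y=\cos\theta\;y+\sin\theta\,(\langle g_a,W\rangle+\xi').\tag{1}$$
This is an observation of $\langle g_a,X\rangle$ with independent unit noise. The history $H_t$ consists of the first $t$ queries and their blurred observations.

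Given $H_t$, we have $X\sim\mathcal N(\bar x_t,\Sigma_t)$. Querying $a$ gives the update
$$\bar x_{t+1}=\bar x_t+v_t(a)\zeta,\qquad \Sigma_{t+1}=\Sigma_t-v_t(a)v_t(a)^\top,\tag{2}$$
where
$$v_t(a)=\frac{\Sigma_tg_a}{\sqrt{1+g_a^\top\Sigma_tg_a}},\qquad \zeta=\frac{\tilde y-\langle g_a,\bar x_t\rangle}{\sqrt{1+g_a^\top\Sigma_tg_a}}.$$
The innovation $\zeta$ is standard Gaussian given the past.

**Belief over α-Ranks.** We have $Y=\cos\theta\,X+\sin\theta\,\Xi$, where $\Xi=\sin\theta\,Y-\cos\theta\,W$ is standard Gaussian and independent of $X$ and the history. We can therefore sample from the belief over the true α-rank.

Embed probability vectors in the Hilbert space $L^2[0,1]^n$ by $\psi(r)=(\mathbf 1_{[0,r_i]})_{i\le n}$. Then
$$\|\psi(r)\|=1,\qquad\langle\psi(r),\psi(r')\rangle=1-\mathrm{TV}(r,r').$$
Define
$$h(x)=\mathbb E\,\psi\big(\bar f(\cos\theta\,x+\sin\theta\,\Xi)\big).$$
Given $X$, an estimate $\hat r$ has expected error $1-\langle\psi(\hat r),h(X)\rangle$.

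**Picking Payoffs to Query.** The *influence* of entry $a$ is
$$I_t(a)=\mathbb E\big[\|\partial_{v_t(a)}h(X)\|^2\mid H_t\big].\tag{3}$$
The square is inside the expectation. An entry therefore gets credit even when the direction of its effect depends on payoffs that are still unknown.

**Implementation.** Differentiating the Gaussian density gives
$$\partial_vh(x)=\cot\theta\;\mathbb E\big[\psi(\bar f(\cos\theta\,x+\sin\theta\,\Xi))\,\langle v,\Xi\rangle\big].\tag{4}$$
Draw $x$ from the current belief, and draw independent standard Gaussians $\Xi_1,\Xi_2$. Put $r^{(l)}=\bar f(\cos\theta\,x+\sin\theta\,\Xi_l)$. By (4),
$$\cot^2\theta\;\big(1-\mathrm{TV}(r^{(1)},r^{(2)})\big)\,\langle v_t(a),\Xi_1\rangle\langle v_t(a),\Xi_2\rangle\tag{5}$$
is an unbiased estimate of $I_t(a)$.

> **Algorithm 1: αInf** (budget $B$, angle $\theta$)
>
> 1. Draw $W$. Set $\bar x_0=0$, $\Sigma_0=I$ and $N=4n^2B^2$.
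> 2. For $t=0,\dots,B-1$:
>    - Estimate every $I_t(a)$ by averaging $N$ independent copies of (5).
>    - Query an entry $a_t$ with the largest estimate.
>    - Blur the observation by (1) and update by (2).
> 3. Draw $N$ α-ranks from the final belief. Return a probability vector minimizing the average TV distance to them.

**Computational Requirements.** The last step is a linear program. The algorithm uses $\mathrm{poly}(n,B)$ Gaussian draws, matrix operations and α-rank evaluations. The same evaluations serve all entries in a round.

## 5 Theoretical Results

**Notion of Optimality.** The *error* of a policy with output $\hat r$ is $\mathbb E\,\mathrm{TV}(\hat r,f(M))$. The expectation is over the prior, the noise and the policy's randomness. Let $J_T^\star$ be the infimum of the error over all adaptive policies with $T$ queries, with no limit on computation. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. All proofs are in the appendix.

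**Stability of α-Rank.** We begin with a deterministic result.

**Proposition 1 (Total Sensitivity).** *Every $\gamma$-complete chain on $n\ge3$ states satisfies*
$$\Lambda\le C\gamma^{-3}\log n\,\log(n/\gamma).$$
*If $q_{ij}+q_{ji}=1$ for all $i\ne j$, then $\Lambda\le6+4\log n$.*

This needs no reversibility, no payoff gap and no lower bound on the stationary probabilities. We use it to control the cost of blurring,
$$\omega(\theta)=\mathbb E\,\mathrm{TV}(\bar f(X),\bar f(Y)).$$

For $\nu\in(0,1]$, call the prior *$\nu$-conditioned* if the margins $D=(D_{ij})_{i<j}$ satisfy
$$\mathrm{Cov}(D)\succeq\nu\,\mathrm{diag}(\mathrm{Cov}(D)).$$
Independent entries give $\nu=1$, whatever their means and variances. So do constant-sum priors with independent pairs. Any kernel of the form $K_0+\tau^2I$, with $K_0\succeq0$ and $\tau>0$, allows $\nu=\tau^2/(2b^2)$.

**Proposition 2 (Noise Stability).** *Let $\theta\in(0,1]$.*

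*(a) At finite α, every Gaussian prior satisfies $\omega(\theta)\le C\theta\,\alpha b\,m^4\log^2(mn)$.*

*(b) At infinite α with $\eta>0$, every Gaussian prior satisfies $\omega(\theta)\le\theta/\eta^2$.*

*(c) At infinite α with any $\eta\in[0,\frac12)$, every $\nu$-conditioned Gaussian prior satisfies $\omega(\theta)\le C\theta\,\nu^{-1/2}\log n\,\log(n/\theta)$.*

**Error Bounds.** The next result turns stability into a comparison with the optimal policy.

**Proposition 3 (Error of αInf).** *For every Gaussian prior, every $\theta\in(0,1]$ and all $B,T\ge1$, the error of αInf is at most*
$$J^\star_T+\omega(\theta)+\cot\theta\left(\frac{8(1+\kappa)T}{B}\right)^{1/4}+\frac1{nB}.$$

Combining the two gives our main result.

**Theorem 1 (Near-Optimal Budget).** *Consider single-population α-rank with a Gaussian prior and Gaussian noise. Let $\varepsilon\in(0,1)$, and take $S$ from any row that applies.*

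| Regime | Prior | $S$ |
|---|---|---|
| finite α | any | $1+\alpha b\,m^4\log^2(mn)$ |
| infinite α, $\eta>0$ | any | $\eta^{-2}$ |
| infinite α, $\eta\ge0$ | $\nu$-conditioned | $\nu^{-1/2}\log^2\frac{n}{\nu\varepsilon}$ |

*Then αInf with $\theta=c\varepsilon/S$ has error at most $J_T^\star+\varepsilon$ for every $T\ge1$ such that*
$$B\ \ge\ C(1+\kappa)\,S^4\,\varepsilon^{-8}\;T.$$

The algorithm does not need to know $T$. For independent priors with constant $\kappa$ and $\varepsilon$, the overhead at infinite α is $O(\log^8n)$, uniformly in $\eta$. In the second row, the overhead does not depend on $n$.

## 6 Comparison on Stylized Games

We now show that neither αIG nor αWass has such a guarantee. We analyze their criteria as defined, computed exactly and with one hypothetical observation per step. We take infinite α, $\eta=0$ and $\sigma=1$.

In both games, one entry of each pair is fixed at zero, as is the diagonal. The other entry of a pair is either a known nonzero constant or an independent Gaussian. Both priors have $\kappa=\nu=1$.

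**The Twins Game.** There are agents $1$, $2$, $z$ and $k$ pairs of twins, so $n=2k+3$. The known results are as follows.

- Agents 1 and 2 beat all twins.
- Agent 2 and all twins beat $z$.
- Both twins of a pair beat both twins of every later pair.

The margin within each pair of twins is $\mathcal N(0,1)$. The margins 1–2 and 1–$z$ have a small constant variance $\tau^2$. Their means are such that 2 beats 1 with probability $1/2$ and $z$ beats 1 with probability $1/10$. The twins carry much of the entropy of $r$ but little of the error.

**The Challengers Game.** There are agents $1,2,z_1,\dots,z_k$, so $n=k+2$. Agent 2 beats every $z_l$, and the $z_l$ are in a known order. Each margin 1–$z_l$ has variance 1, and $z_l$ wins with probability $p=1-2^{-1/k}\le1/k$. The margin 1–2 has standard deviation $\tau=C_0/k$ for a large constant $C_0$, and 2 wins with probability $1/20$. A sample of the 1–2 margin moves the belief the most, but this margin is very slow to resolve.

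**Proposition 4 (Lower Bounds for αIG and αWass).** *For suitable constants and all large $k$, the following hold for any tie-breaking rule and any final estimator.*

*(a) In the Twins Game, $J^\star_T\le0.1$ for some $T\le C$. With at most $(n-3)/2$ queries, αIG has error at least $0.45$.*

*(b) In the Challengers Game, $J^\star_T\le0.1$ for some $T\le Cn\log n$. With at most $cn^2$ queries, αWass has error at least $0.23$.*

By Theorem 1, αInf reaches error $0.2$ on these games with $O(\log^8n)$ and $O(n\log^9n)$ queries respectively.

## 7 Conclusions

Under the conditions of Theorem 1, with its other parameters fixed, planning ahead saves at most a polylogarithmic factor in estimating the single-population α-rank. The reason is that this α-rank has small total sensitivity in every game.

The exponents and constants are large, and we make no empirical claims. We do not cover multiple populations or exact recovery. We also leave open the case of badly conditioned kernels as $\eta\to0$. This includes kernels that force blocks of payoffs to be exactly equal, as in one experiment of Rashid et al.

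## Appendix: Proofs

**Notation.** We write $e_i$ for unit row vectors, and $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. We use the standard bounds $2\Phi(-x)\le e^{-x^2/2}$ and $\varphi(x)\le(1+x)\Phi(-x)$ for $x\ge0$.

The *flux* of a set of ordered pairs is the sum of $r_iq_{ij}$ over the set. By stationarity, the flux into a state $i$ and the flux out of it both equal $r_id_i$. Lemmas 1–5 are stated and proved in Section A.5.

### A.1 Proof of Proposition 1

**The case $q_{ij}+q_{ji}=1$.** Let $A=\mathbf 1\mathbf 1^\top-L$. Then $A+A^\top=\mathbf 1\mathbf 1^\top+I+2\,\mathrm{diag}(d)$. Hence every row vector $x$ satisfies
$$xAx^\top\ge\sum_i(d_i+\tfrac12)x_i^2.$$
In particular, $G=A^{-1}$ exists. Let $H=\sum_i(d_i+\frac12)^{-1}$. By Lemma 1(i), the $l$-th smallest value of $d_i+\frac12$ is at least $l/2$, so $H\le2+2\log n$.

Suppose that $xA=g$ with $\|g\|_\infty\le1$. By Cauchy–Schwarz,
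$$\|x\|_1^2\le H\,xAx^\top=H\langle g,x\rangle\le H\|x\|_1.$$
Thus $\|gG\|_1\le H$.

Row $i$ of $A$ has the form $d_ie_i+g$ with $\|g\|_\infty\le1$. Multiplying by $G$ gives $d_iG_i=e_i-gG$, so $d_i\|G_i\|_1\le1+H$. By Lemma 1(ii), $(Z_i-Z_j)A=e_i-e_j$, and so $Z_i-Z_j=G_i-G_j$. Therefore
$$\Lambda\le\sum_{i,j}r_iq_{ij}\big(\|G_i\|_1+\|G_j\|_1\big)=2\sum_ir_id_i\|G_i\|_1\le6+4\log n.$$

**The general case.** We group the pairs by the exit rate of their slower endpoint. Pairs with $\min(d_i,d_j)<1$ have flux at most 2. By Lemma 1(ii), they contribute at most $4/\gamma$ to $\Lambda$. The other pairs fall into $O(\log n)$ classes
$$E_k=\{(i,j):k\le\min(d_i,d_j)<2k\},\qquad k=1,2,4,\dots$$

Fix a nonempty class $E_k$ and a state $y$. Put
$$F=\{i:d_i\ge k\},\qquad\beta=\gamma k/4,\qquad R=\beta(\beta I-L)^{-1},\qquad u_i=Z_{iy}.$$
The matrix $R$ is the transition matrix over an exponential time of rate $\beta$, so it is stochastic and $rR=r$. Also $(Lu)_i=r_y-\mathbf 1\{i=y\}$, which gives $\|Lu\|_{L^1(r)}\le2r_y$.

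*Step 1: a common center.* Let $u_*$ be the smallest value of $u$ such that $R(i,\{u\le u_*\})\ge\gamma/12$ for all $i\in F$. By minimality, some $j\in F$ has $R(j,\{u<u_*\})<\gamma/12$. For any $i\in F$, Lemma 2 gives
$$\gamma/6\le R(j,\{u<u_*\})+R(i,\{u\ge u_*\}).$$
So $R(i,\{u\ge u_*\})\ge\gamma/12$ for all $i\in F$ as well.

*Step 2: little mass lies far from the center.* The matrix $Q=\beta(R-I)=RL$ is a generator with $rQ=0$. Since $R$ is a contraction on $L^1(r)$, we have $\|Qu\|_{L^1(r)}\le2r_y$.

Let $t>0$, and apply Lemma 3 to $Q$ and $u$ at level $u_*+t$. Keeping only the transitions from $F\cap\{u>u_*+t\}$ to $\{u\le u_*\}$, we get
$$r\big(F\cap\{u>u_*+t\}\big)\cdot\frac{\beta\gamma}{12}\cdot t\le r_y.$$
The same argument applies to $-u$. Hence
$$r\big(F\cap\{|u-u_*|>t\}\big)\le\frac{96\,r_y}{\gamma^2kt}.\tag{6}$$

*Step 3: little flux makes a long jump.* Let $(i,j)\in E_k$ have $|u_i-u_j|>3t$. There are two possibilities.

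- $|u_i-u_*|>t$. The total rate out of $i$ along pairs of $E_k$ is at most $5k/\gamma$. Indeed, either $d_i<2k$, or every such pair ends in one of the at most $4k/\gamma+1$ states with exit rate below $2k$. By (6), these pairs have flux at most $480r_y/(\gamma^3t)$.
- $|u_i-u_*|\le t$ and $|u_j-u_*|>2t$. The jump crosses one of the levels $u_*\pm t$ and lands more than $t$ beyond it. By Lemma 3 for $L$ and $\pm u$, these pairs have flux at most $2r_y/t$.

After rescaling $t$, the pairs of $E_k$ with $|u_i-u_j|>t$ have flux at most $Cr_y/(\gamma^3t)$.

*Step 4: summing.* The total flux is at most $n$, and $|u_i-u_j|\le2/\gamma$. Integrate the tail bound over $t$, using the bound $n$ for $t\le n^{-2}$. This gives
$$\sum_{(i,j)\in E_k}r_iq_{ij}|Z_{iy}-Z_{jy}|\le\frac1n+C\gamma^{-3}r_y\log\frac{2n^2}\gamma.$$
Summing over $y$ and then over $k$ completes the proof. ∎

### A.2 Proof of Proposition 2

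Let $M^t=\mu+K^{1/2}(\cos t\,Y+\sin t\,W)$, so that $\omega(\theta)=\mathbb E\,\mathrm{TV}(f(M^0),f(M^\theta))$. This process is stationary. Its derivative $\dot M^t$ has law $\mathcal N(0,K)$ and is independent of $M^t$, as in the rotation argument of Maurey and Pisier (Pisier 1986).

**Part (a).** We have $0\le(\log\rho)'\le\alpha m$. By Lemma 1(iii),
$$\Big\|\frac{d}{dt}f(M^t)\Big\|_1\le\alpha m\sum_{i\ne j}s_{ij}(M^t)\,|\dot D^t_{ij}|.$$
Since $\mathbb E|\dot D_{ij}^t|\le2b$, independence gives $\omega(\theta)\le\theta\alpha mb\sup\Lambda$. Now apply Proposition 1 with $\gamma=1/m$.

**Part (b).** All rates are at least $\eta$. Two copies of the chain can therefore be sent to a common uniform state at rate $\eta n$, which gives $\|Z_i-Z_j\|_1\le2/(\eta n)$. Also $r_id_i\le1$, so every α-rank has entries at most $1/(\eta(n-1))$. By Lemma 1(iii), the TV distance between two α-ranks is at most $\eta^{-2}$ times the fraction of margins whose signs differ.

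Each margin of $M^t$ is a constant plus a sinusoid, so it changes sign at most twice per period. By stationarity, it changes sign in $[0,\theta]$ with probability at most $\theta/\pi$. The claim follows.

**Part (c).** Let $\ell=\log(n/\theta)\ge1$. We may assume that $\theta\ell/\sqrt\nu\le1$, since the claim is trivial otherwise. Margins of variance zero never change. Index the other margins by unordered pairs $e$, and divide each by its standard deviation.

Because the prior is $\nu$-conditioned, these scaled margins at times $0$ and $\theta$ can be represented as
$$U_e+\sqrt\nu\,V_e\qquad\text{and}\qquad U'_e+\sqrt\nu\,V'_e.$$
Here $(U,U')$ is Gaussian. Each $(V_e,V_e')$ is a pair of standard Gaussians with correlation $\cos\theta$, and these pairs are independent of each other and of $(U,U')$. Both $U_e-U'_e$ and $V_e-V'_e$ are centered, with standard deviation at most $\theta$.

Outside an event of probability at most $n^2(\theta/n)^4$, we have $\max_e|U_e-U_e'|\le3\theta\sqrt\ell$. Condition on any $(U,U')$ with this property. Let $\chi_e,\chi'_e$ be the signs of the two margins. The pairs $(\chi_e,\chi_e')$ are now independent across $e$.

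*The chance of one flip.* Put $a=U_e/\sqrt\nu$ and $\delta=6\theta\sqrt{\ell/\nu}$, so that $\delta\sqrt\ell\le6$. Outside an event of probability at most $2(\theta/n)^4$, we have $|V_e|\le3\sqrt\ell$ and $|V_e-V_e'|\le3\theta\sqrt\ell$. In that case a flip requires $|a+V_e|\le\delta$, and hence $|a|\le9\sqrt\ell$. For such $a$,
$$P(|a+V_e|\le\delta)\le2\delta\varphi(a)e^{|a|\delta}\le C\delta\sqrt\ell\;\Phi(-|a|).$$
Note that $\Phi(-|a|)=\min_\pm P(\chi_e=\pm)$. The same argument applies with the two times exchanged. Let $p_e$ be the smallest of the four numbers $P(\chi_e=\pm)$ and $P(\chi'_e=\pm)$. We have shown that
$$P(\chi_e\ne\chi'_e)\le C\theta\ell\nu^{-1/2}p_e+2(\theta/n)^4.\tag{7}$$

*Adding up the flips.* Replace each $\chi_e$ by $\chi_e'$ at an independent uniform time in $[0,1]$, and let $\chi^t$ be the sign vector at time $t$. Let $\Delta_e(\chi)\le1$ be the TV distance between the α-ranks for the two values of sign $e$. It depends only on the other signs. By the triangle inequality and independence,
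$$\mathbb E\,\mathrm{TV}(f(M^0),f(M^\theta))\le\int_0^1\sum_eP(\chi_e\ne\chi'_e)\,\mathbb E\Delta_e(\chi^t)\,dt.\tag{8}$$

The sign $\chi^t_e$ is independent of the others and takes each value with probability at least $p_e$. With the weights $w_e$ of Lemma 4, this gives $p_e\,\mathbb E\Delta_e(\chi^t)\le\mathbb E\,w_e(\chi^t)$. These weights sum to at most $C\log n$.

Substituting (7) into (8) therefore gives the bound $C\theta\ell\nu^{-1/2}\log n+n^2(\theta/n)^4$. Removing the conditioning adds at most $n^2(\theta/n)^4$. The two remainder terms total at most $\theta$. ∎

### A.3 Proofs of Proposition 3 and Theorem 1

Define the positive semidefinite matrix $\Gamma(x)$ by $v^\top\Gamma(x)v=\|\partial_vh(x)\|^2$. The coordinates of $\Xi$ are orthonormal and $\|\psi\|=1$, so Bessel's inequality applied to (4) gives
$$\operatorname{tr}\Gamma(x)\le\cot^2\theta\qquad\text{for every }x.\tag{9}$$

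**At some time, all influences are small.** By (2), $\sum_{t<B}v_t(a_t)v_t(a_t)^\top=I-\Sigma_B\preceq I$. The choice of $a_t$ is independent of $X$ given $H_t$. Hence (9) gives
$$\sum_{t<B}\mathbb E\,I_t(a_t)=\mathbb E\operatorname{tr}\big((I-\Sigma_B)\Gamma(X)\big)\le\cot^2\theta.$$

Since $\|v_t(a)\|\le1$, the estimate (5) has variance at most $\cot^4\theta$. The expected largest estimation error over the $n^2$ entries is thus at most $n\cot^2\theta/\sqrt N=\cot^2\theta/(2B)$. With $I_t^*=\max_aI_t(a)$, it follows that $\mathbb E[I_t^*-I_t(a_t)]\le\cot^2\theta/B$. So there is a deterministic time $t<B$ with
$$\mathbb E\,I_t^*\le2\cot^2\theta/B.\tag{10}$$

**Comparison with any policy.** Let
$$V_t=\max_{\hat r}\langle\psi(\hat r),\mathbb E[h(X)\mid H_t]\rangle.$$
Then $1-V_t$ is the smallest posterior error given $H_t$. By Jensen's inequality, $\mathbb EV_t$ is nondecreasing in $t$.

Take any policy with $T$ queries and error $J$. For the analysis only, start it at the time $t$ of (10) and run it on the blurred game, with fresh noise and without showing it $H_t$. Let $H'$ be its history, including its random seed, and let $\hat r$ be its output.

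Since $X$ and $Y$ have the same law, $\mathbb E\,\mathrm{TV}(\hat r,\bar f(X))=J$. Its error for the true α-rank $\bar f(Y)$ is then at most $J+\omega(\theta)$. As $\Xi$ is independent of $(X,H_t,H')$,
$$\begin{aligned}1-J-\omega(\theta)&\le\mathbb E\big\langle\psi(\hat r),\mathbb E[h(X)\mid H_t,H']\big\rangle\\&\le\mathbb EV_t+\mathbb E\big\|\mathbb E[h(X)\mid H_t,H']-\mathbb E[h(X)\mid H_t]\big\|\\&\le\mathbb EV_B+\big(4\cot^2\theta\,(1+\kappa)T\,\mathbb EI_t^*\big)^{1/4}.\end{aligned}$$
The last line uses Lemma 5 conditionally on $H_t$, followed by Jensen's inequality. Substituting (10) and taking the infimum over policies gives
$$1-\mathbb EV_B\le J_T^\star+\omega(\theta)+\cot\theta\,\big(8(1+\kappa)T/B\big)^{1/4}.$$

The last step of αInf replaces $\mathbb E[h(X)\mid H_B]$ by an average of $N$ independent unit vectors with that mean. The expected norm of the difference is at most $N^{-1/2}$. This adds at most $2N^{-1/2}=1/(nB)$ to the error, which proves Proposition 3. ∎

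**Proof of Theorem 1.** In each row $S\ge1$. For a small enough absolute constant $c$, Proposition 2 gives $\omega(c\varepsilon/S)\le\varepsilon/3$. In the third row, this uses $\log(n/\theta)\le C\log\frac n{\nu\varepsilon}+\log\frac1c$.

Since $\cot\theta\le1/\theta$, each of the last two terms in Proposition 3 is at most $\varepsilon/3$ once $B\ge648(1+\kappa)T/(\theta\varepsilon)^4$. This is the stated condition. ∎

### A.4 Proof of Proposition 4

**Part (a).** Let $E$ be the event that 1 beats 2 and $z$ beats 1, so that $P(E)=1/20$. Outside $E$, the winner of 1–2 beats everyone. Thus $r=e_2$ with probability $0.5$ and $r=e_1$ with probability $0.45$. With $O(\tau^{-2})$ queries we can identify the winner of 1–2 with probability $0.95$. Returning its unit vector has error at most $0.1$.

On $E$, the chain can move from 1 to $z$, then to any twin, then to 2, and back to 1. Hence $r$ has full support, and $r$ determines whether $E$ occurred.

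Suppose that $E$ holds and that twin $i$ beats its partner $j$. Both receive the same flux $\phi$ from the other agents, so
$$r_id_i=\phi+r_j,\qquad r_j(d_i+1)=\phi.$$
Thus $r_i>r_j$. So on $E$, the α-rank reveals the winner within every pair of twins.

Let $I_0>0$ be the mutual information between $\operatorname{sign}(D)$ and $D+\xi$, for independent standard Gaussians $D$ and $\xi$. Suppose that neither 1–2 nor 1–$z$ has been queried. Then an unqueried pair of twins has information gain at least $P(E)I_0=I_0/20$. Each of 1–2 and 1–$z$ has information gain at most $\frac12\log(1+\tau^2)\le\tau^2/2$.

Choose $\tau^2=I_0/20$. Then αIG queries neither of these two margins in its first $k$ rounds, so its output is independent of them. Its error is at least
$$0.45\,\mathbb E[\mathrm{TV}(\hat r,e_1)+\mathrm{TV}(\hat r,e_2)]\ge0.45.$$

**Part (b), upper bound.** The margin of 1 over $z_l$ is $\mathcal N(a,1)$, where $\Phi(-a)=p$ and $a=O(\sqrt{\log k})$. The mean of $t\ge a^2$ samples has the wrong sign with probability at most
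$$\int\varphi(a)e^{a|x|}e^{-tx^2/2}\,dx\le C(1+a)p/\sqrt t.$$
So $O(\log k)$ samples per challenger get all $k$ signs right with probability $0.95$. Assuming that 1 beats 2 then gives error at most $0.1$.

**Part (b), lower bound.** Any agent $i$ that loses a match has $r_i\le r_id_i\le1-r_i$, so $r_i\le\frac12$.

Suppose that only 1–2 has been queried so far. Let $w$ be the posterior probability that 1 beats 2. Known entries have Wasserstein score zero. Querying 1–$z_l$ changes only the law of that one sign, from $p$ to some $p'$ with $\mathbb Ep'=p$. Coupling the signs shows that its score is at most $\mathbb E|p'-p|\le2/k$.

Querying 1–2 changes $w$ to some $w'$. The map $r\mapsto r_2$ is 1-Lipschitz for TV. It equals 1 if 2 wins and is at most $\frac12$ otherwise. So this query has score at least $\frac12\mathbb E|w'-w|$.

Consider the first $1/(100\tau^2)$ samples of 1–2. The posterior variance stays in $[\tau^2/1.01,\tau^2]$. The posterior mean is a martingale with variance at most $\tau^2/100$. By Kolmogorov's inequality, it stays within $\tau$ of its initial value with probability at least $0.99$. On that event, $w=\Phi(x)$ with $|x|\le3$ throughout.

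For $\tau\le\frac12$, the next update is
$$w'=\Phi\Big(\frac{x+\lambda\zeta}{\sqrt{1-\lambda^2}}\Big),\qquad\zeta\sim\mathcal N(0,1),$$
where $\lambda\in[\tau/2,\tau]$ is the posterior correlation between the margin and its next sample. The values of $w'$ on $\zeta\in[1,2]$ and on $\zeta\in[-2,-1]$ differ by at least $c\tau$. Hence the score of 1–2 is at least $c\tau=cC_0/k$, which exceeds $2/k$ for large $C_0$.

With probability at least $0.99$, αWass therefore queries only 1–2 during its first $k^2/(100C_0^2)$ rounds. After such a history, $r_1=1$ with posterior probability $w/2$, and $r_1\le\frac12$ with posterior probability at least $w/2$. The posterior error is then at least $w/4$. Since $\mathbb Ew=0.95$, the error is at least $(0.95-0.01)/4>0.23$. ∎

### A.5 Supporting Lemmas

**Lemma 1 (Basic Facts).** *For a $\gamma$-complete chain, the following hold.*

*(i) At most $2k/\gamma+1$ states have $d_i\le k$.*

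*(ii) The stationary distribution is unique and $Z$ is well defined. Moreover $Z\mathbf 1=0$, $LZ=ZL=\mathbf 1r-I$ and $\|Z_i-Z_j\|_1\le2/\gamma$.*

*(iii) If $r'$ is stationary for other rates $q'$, then*
$$r'-r=\sum_{i\ne j}r_i'(q'_{ij}-q_{ij})(Z_j-Z_i).$$

*Proof.* If $p$ states have $d_i\le k$, summing the rates among them gives $\gamma p(p-1)/2\le pk$. This is (i).

Two independent copies of the chain at states $i\ne j$ meet at rate $q_{ij}+q_{ji}\ge\gamma$. Hence $\|(e_i-e_j)e^{tL}\|_1\le2e^{-\gamma t}$. This gives uniqueness, the convergence of $Z$ and the norm bound. Each row of $e^{tL}-\mathbf 1r$ sums to zero, and integrating $\frac d{dt}e^{tL}$ gives the remaining identities.

For (iii), the right-hand side equals $r'(L'-L)Z=-r'LZ=r'-r$. ∎

**Lemma 2 (Overlap).** *In a $\gamma$-complete chain, let $k>0$, $\beta=\gamma k/4$ and $R=\beta(\beta I-L)^{-1}$. If $d_i,d_j\ge k$, then*
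$$\sum_l\min(R_{il},R_{jl})\ge\gamma/6.$$

*Proof.* Let $a$ and $a'$ be rows $i$ and $j$ of $R$, and let $O$ be the sum in the statement. The definition of $R$ gives
$$(\beta+d_l)a_l=(aq)_l+\beta\mathbf 1\{l=i\},\qquad(\beta+d_l)a'_l=(a'q)_l+\beta\mathbf 1\{l=j\}.$$
Both $(aq)_l$ and $(a'q)_l$ are at most 1. Therefore
$$a'_l(aq)_l\le\frac{(aq)_l(a'q)_l}{\beta+d_l}+\frac{\beta}{k}\mathbf 1\{l=j\}\le\min(a_l,a'_l)+\frac\gamma4\mathbf 1\{l=j\}.$$
Sum over $l$, and add the same bound with $a$ and $a'$ exchanged. We obtain
$$2O+\frac\gamma2\ge\sum_{l\ne l'}a_la'_{l'}(q_{ll'}+q_{l'l})\ge\gamma\big(1-\langle a,a'\rangle\big)\ge\gamma-O.$$
Thus $O\ge\gamma/6$. ∎

The next lemma is a stationary form of the Tanaka identity for level crossings.

**Lemma 3 (Level Crossings).** *Let $Q$ be a generator with $rQ=0$, let $u$ be a function on the states, and let $\lambda\in\mathbb R$. Say that $(i,j)$ crosses $\lambda$ if exactly one of $u_i,u_j$ exceeds $\lambda$. Then*
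$$\sum_{(i,j)\text{ crosses }\lambda}r_iQ_{ij}|u_j-\lambda|\le\tfrac12\|Qu\|_{L^1(r)}.$$

*Proof.* The quantity
$$(u_j-\lambda)_+-(u_i-\lambda)_+-\mathbf 1\{u_i>\lambda\}(u_j-u_i)$$
equals $|u_j-\lambda|$ on crossing pairs and zero on all others. Sum it against $r_iQ_{ij}$. The first two terms cancel by stationarity, leaving $-\sum_{i:u_i>\lambda}r_i(Qu)_i$. Since $Qu$ has mean zero under $r$, this is at most half of its $L^1(r)$ norm. ∎

**Lemma 4 (Reversing One Match).** *At infinite α, one can assign weights $w_e(q)\ge0$ to the unordered pairs in every game, with $\sum_ew_e(q)\le C\log n$, so that the following holds. If $q$ and $q'$ differ only in the winner of $e$, then*
$$\mathrm{TV}(r,r')\le w_e(q)+w_e(q').$$

*Proof.* If $j$ beats $i$, set
$$w_{\{i,j\}}=2s_{ij}+\mathbf 1\{d_i<4\}.$$
Tied pairs get weight zero. At most 9 agents have $d_i<4$, and each of them loses at most 8 matches. So the weights sum to at most $2\Lambda+72$, which is at most $C\log n$ by Proposition 1.

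Suppose that $j$ beats $i$ under $q$ and that $i$ beats $j$ under $q'$. Exchanging $(q,i)$ with $(q',j)$ if necessary, assume that $r_i\ge r'_j$. If $d_i<4$, there is nothing to prove, so let $d_i\ge4$. With $x=Z_i-Z_j$, Lemma 1(iii) gives
$$r'-r=(1-2\eta)(r_i'+r_j')\,x.\tag{11}$$

The vector $x$ sums to zero and satisfies $xL=e_j-e_i$. Coordinate $i$ of this equation gives
$$d_ix_i=1+\sum_lx_lq_{li}\le1+\tfrac12\|x\|_1\le2.$$
Thus $x_i\le\frac12$. Coordinate $i$ of (11) now yields $r_i'\le r_i+\frac12(r_i'+r_j')$, and so
$$r_i'+r_j'\le2(r_i+r_j')\le4r_i.$$
Since $1-2\eta\le q_{ij}$, equation (11) gives $\mathrm{TV}(r,r')\le2s_{ij}$. ∎

**Lemma 5 (Small Influences Limit Look-Ahead).** *Let $X\sim\mathcal N(\bar x,\Sigma)$ with $\Sigma\preceq I$, and let $I^*$ be the largest influence (3) under this belief. If $H'$ is the history of any adaptive policy making $T$ queries of $X$, then*
$$\mathbb E\big\|\mathbb E[h(X)\mid H']-\mathbb Eh(X)\big\|^2\le2\cot\theta\,\sqrt{(1+\kappa)\,T\,I^*}.$$

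*Proof.* By conditioning on its seed, we may take the policy to be deterministic. Let $a_k$, $u_k$ and $\zeta_k$ be its $k$-th query, update vector and innovation in (2). Let $H'_k$ be its history and $\mathcal N(\bar x_k,\Sigma_k)$ its posterior after $k$ queries. Both $u_k$ and $\Sigma_k$ are determined by $H'_{k-1}$.

Take fresh standard Gaussians $\zeta_1',\dots,\zeta_T'$ and define
$$X^k=\bar x+\sum_{l\le k}u_l\zeta'_l+(X-\bar x_k).$$
Then $X^0=X$. Given $H'_k$, the vector $X^k$ is Gaussian with mean $\bar x$ and covariance $\sum_{l\le k}u_lu_l^\top+\Sigma_k=\Sigma$. So $X^k$ has the law of $X$ and is independent of $H'_k$.

In particular, $\mathbb E[h(X^T)\mid H']=\mathbb Eh(X)$. By Jensen's inequality, the left-hand side of the lemma is at most
$$\mathbb E\|h(X)-h(X^T)\|^2=2\sum_{k=1}^T\mathbb E\big\langle h(X),h(X^{k-1})-h(X^k)\big\rangle.\tag{12}$$

For term $k$, condition on $H'_{k-1}$, on $\zeta'_1,\dots,\zeta'_{k-1}$ and on $X-\bar x_k$. The variables $\zeta_k$ and $\zeta'_k$ remain independent standard Gaussians. For vectors $p,p'$ fixed by the conditioning,
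$$X=p+u_k\zeta_k,\qquad X^{k-1}=p'+u_k\zeta_k,\qquad X^k=p'+u_k\zeta_k'.$$
The conditional expectation of term $k$ is therefore the covariance of $h(X)$ and $h(X^{k-1})$ over $\zeta_k$. By Cauchy–Schwarz and the one-dimensional Gaussian Poincaré inequality, (12) is at most
$$2\Big(\mathbb E\sum_k\|\partial_{u_k}h(X)\|^2\Big)^{1/2}\Big(\mathbb E\sum_k\|\partial_{u_k}h(X^{k-1})\|^2\Big)^{1/2}.$$

The first expectation is at most $\cot^2\theta$, by (9) and $\sum_ku_ku_k^\top\preceq I$.

In the second expectation, $X^{k-1}$ is independent of $u_k$. It therefore equals $\mathbb E\sum_ku_k^\top\bar\Gamma u_k$, where $\bar\Gamma=\mathbb E\,\Gamma(X)$. Let $P$ be the matrix with rows $g_{a_1},\dots,g_{a_T}$, and let $v(a)$ be the update vector of $a$ under the initial belief. Gaussian conditioning gives
$$\begin{aligned}\sum_ku_ku_k^\top=\Sigma-\Sigma_T&=\Sigma P^\top(I+P\Sigma P^\top)^{-1}P\Sigma\\&\preceq\Sigma P^\top P\Sigma\preceq(1+\kappa)\sum_kv(a_k)v(a_k)^\top.\end{aligned}$$
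Every entry $a$ satisfies $v(a)^\top\bar\Gamma v(a)\le I^*$. So the second expectation is at most $(1+\kappa)TI^*$, as required. ∎
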